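# Learning LWF Chain Graphs in High Dimensions: the Inconsistency of PC and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javidian, Valtorta and Jamshidi (2020) suggested that their order independent PC-like algorithm for LWF chain graphs is consistent in sparse high-dimensional settings. We study this question for Gaussian models with bounded degree, bounded condition number and randomly drawn edge weights. We prove that the algorithm is inconsistent, and that so are PC and PC-stable for directed acyclic graphs. The proportion of false edges in their output can tend to one, and no rule for choosing the significance level restores consistency. We then give an order independent algorithm that is consistent whenever $\log p=o(n)$, where $p$ is the number of variables and $n$ is the sample size. It attains the minimax structural Hamming distance for LWF patterns, which we show is $\Theta(p/\log n)$ throughout the usual high-dimensional range.

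## 1. Introduction

A chain graph (CG) uses arrows for asymmetric relations between variables and undirected edges for symmetric ones. Under the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990), CGs include both Markov networks and directed acyclic graphs (DAGs). Constraint-based methods for learning them include (1) the recovery algorithm of Studený (1997), (2) the decomposition algorithm of Ma et al. (2008), (3) the inclusion optimal algorithm of Peña et al. (2014), (4) the Markov blanket algorithm of Javidian et al. (2020b), and (5) the PC-like algorithms of Javidian et al. (2020a).

The last group adapts PC (Spirtes et al., 2000) and PC-stable (Colombo and Maathuis, 2014) to CGs. On the strength of simulations with random Gaussian models, its authors judged the stable version, SPC4LWF, very likely to be consistent in high dimensions. They left the conditions open.

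The standard consistency theorems for PC and PC-stable assume *strong faithfulness*, a common lower bound on the relevant nonzero partial correlations (Kalisch and Bühlmann, 2007; Colombo and Maathuis, 2014). Related methods assume other uniform lower bounds on the signal (van de Geer and Bühlmann, 2013; Sondhi and Shojaie, 2019). Uhler et al. (2013) showed that random weights on a large graph usually violate strong faithfulness; see also Lin et al. (2014).

Such a violation may cost only a few edges. It leaves open whether PC recovers *almost all* of a sparse graph, which is what simulations measure. It is also known that a wrong deletion can make PC retain false edges (Spirtes et al., 2000), and Jahn et al. (2026) develop methods to control false positives. To our knowledge, it was not known that this effect can overwhelm the output for random weights.

Our contributions are as follows.

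**(1)** We construct DAG models with bounded degree and independent uniform weights on which the precision of the PC skeleton tends to zero. The result covers the original, stable, conservative and majority rule versions, for DAGs and for CGs (Section 3.1).

**(2)** We show that the complex recovery phase of SPC4LWF is inconsistent for a separate reason, already at degree four (Section 3.2).

**(3)** We give an order independent algorithm that learns almost all of the pattern of an LWF CG without strong faithfulness (Section 4).

**(4)** We prove that its error rate, $1/\log n$ per variable, is optimal among all estimators. The rate is slow because of long complexes, which DAGs do not have (Section 5).

## 2. Definitions and Concepts

We follow the terminology of Lauritzen (1996). Let $G$ be a CG on a set $V$ of $p$ vertices. We write $pa(u)$ for the parents of $u$, $bd(u)$ for its parents and undirected neighbors, and $ad(u)$ for all vertices adjacent to it.

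A *complex of length $j$* is an induced subgraph $u\to w_1-\cdots-w_j\leftarrow v$. The *pattern* of $G$ is its skeleton with only the arrows of complexes oriented. It determines the Markov equivalence class (Frydenberg, 1990). The *structural Hamming distance* (SHD) of an estimate is the number of vertex pairs on which it differs from the pattern.

A set $S$ *separates* $u$ and $v$ if it does so in the moral graph of the smallest ancestral set containing $S\cup\{u,v\}$. We use the following fact.

**(F)** If $u,v$ are nonadjacent, one of $bd(u)$ and $bd(v)$ separates them. It still does so after any $w\in bd(u)\cup bd(v)$ is added to it.

Indeed, all these sets lie in the ancestral set generated by $\{u,v\}$. One of the two vertices has no child in that set, so its neighbors in the moral graph are exactly its boundary.

**Gaussian models.** Each edge has a weight $\theta$. Set $B_{vu}=\theta$ for an arrow $u\to v$, and $K_{uv}=K_{vu}=-\theta$ for an undirected edge. The diagonal of $K$ is free, all other entries are zero, and $K$ is positive definite. Given the earlier chain components, a component $T$ has law $N(K_{TT}^{-1}(BX)_T,\,K_{TT}^{-1})$. Thus $X\sim N(0,\Sigma)$ with
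$$\Sigma=L^{-1}KL^{-\top},\qquad L=K-B.$$
We write $\sigma_{uv|S}$ and $\rho_{uv|S}$ for partial covariances and correlations. They vanish when $S$ separates $u$ and $v$.

**Definition.** A *model* in $\mathcal M(k,M,D)$ is a CG of maximum degree at most $k$, together with a probability law for its parameters, such that:

- the weights and the diagonal entries of $K$ are mutually independent;
- each weight has a density bounded by $D$, while the diagonal entries may be constants;
- almost surely, the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

The parameters are drawn once, and then $n$ independent observations are drawn. Probabilities and expectations refer to both steps. Almost all parameter values are faithful (Peña, 2011), but nonzero partial correlations may be arbitrarily small. The letters $c,C$ denote positive constants that depend only on $k,M,D$ and may change from line to line.

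Put $\varepsilon=\sqrt{\log(pn)/n}$. An algorithm is *consistent* if $\sup_{\mathcal M(k,M,D)}\mathbb E[\mathrm{SHD}]/p\to0$ whenever $\varepsilon\to0$.

**Tests.** A test *accepts* independence if $|\hat\rho_{uv|S}|\le\tau$, and *rejects* otherwise. Choosing $\tau$ amounts to choosing a significance level. For $\varepsilon\le1$, Gaussian concentration gives an event $\mathcal E$, of probability at least $1-(pn)^{-2}$ given the parameters, on which every sample covariance has error at most $C\varepsilon$. On $\mathcal E$, for some constant $C_0\ge1$,
$$|\hat\rho_{uv|S}-\rho_{uv|S}|\le C_0(|S|+2)\varepsilon\qquad\text{for all }u,v,S. \tag{1}$$
Call $\tau$ *admissible* if $\tau\ge4C_0(k+3)\varepsilon$. The error in (1) is then at most $\tau/4$ whenever $|S|\le k+1$.

**The PC-like algorithms.** Skeleton recovery starts from the complete graph. At level $i=0,1,\dots$, it tests adjacent pairs given $i$ vertices adjacent to one endpoint, and deletes an edge when a test accepts. For every variable order, both the original and the stable version have these properties.

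**(P1)** A set tested at level $i$ lies in the adjacency set that one endpoint had at the start of that level.

**(P2)** Suppose the test of $u,v$ given $S$ accepts, and $S$ lies in the adjacency set of $u$ at the end of level $|S|$. Then the edge between $u$ and $v$ has been deleted by the end of that level.

Complex recovery follows Ma et al. (2008). Let $S_{uv}$ be the set that deleted the edge between $u$ and $v$. For each ordered nonadjacent pair $(u,v)$, a still undirected edge $u-w$ becomes $u\to w$ if the test given $S_{uv}\cup\{w\}$ rejects. Finally, only the arrows that form complexes are kept.

## 3. Inconsistency of the PC-Like Algorithms

The proofs for this section are in Appendix B.

### 3.1 Skeleton Recovery

**Theorem 1.** *There are absolute constants $k,D,c_*,\gamma>0$ with the following property. Let $\tau\le c_*$ be admissible and let $p\ge n^{1/20}$. There is a DAG model in $\mathcal M(k,2,D)$, with unit error variances and uniformly distributed weights, on which, with probability at least $1-n^{-1/50}$, both the original and the stable skeleton recovery return at least*
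$$p\,\tau^{-\gamma}$$
*false edges under every variable order.*

The true graph has at most $kp/2$ edges, so the precision is at most $k\tau^\gamma$. For example, if $p=n^2$ and $\tau$ is the smallest admissible threshold, false edges outnumber true edges by a power of $n$. The conservative and majority rule algorithms use the same skeleton and inherit the failure.

The construction has two parts. The first offers the algorithm many conditioning sets for a true arrow $v\to u$. Each set nearly cancels that arrow for a slightly different value of its weight. The arrow is therefore lost with probability much larger than $\tau$.

The second part gives $u$ many distant ancestors, each of which can be separated from $u$ only by a large set. By the time the algorithm reaches sets of that size, it has correctly discarded every substitute for $v$. If it has also lost $v$, all these ancestors remain adjacent to $u$. The number of false edges caused by one loss outweighs the rarity of the loss.

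Thresholds outside the range of Theorem 1 do not help.

**Corollary 2.** *For suitable absolute $k,D$, no rule $\tau=\tau(n,p)$ makes any of these algorithms consistent on $\mathcal M(k,2,D)$.*

The degree in our proof is about $10^7$, so Theorem 1 concerns which guarantees are possible and makes no prediction about small simulations. The next failure occurs at small degree.

### 3.2 Complex Recovery

**Theorem 3.** *There are absolute constants $c,C,\zeta>0$ such that the following holds for $p\ge C\log n$. There are an undirected graph of maximum degree four and a box of edge weights of side $2\zeta$, on which $\Sigma$ has eigenvalues in $[1/10,10]$. For every weight vector in the box, every admissible $\tau\le c$ and every variable order, the outputs of PC4LWF and SPC4LWF satisfy $\mathrm{SHD}\ge\lfloor p/6\rfloor$ on $\mathcal E$.*

Correlations decay with distance, so some distant pair has a correlation a little below $\tau$. Conditioning on one vertex can lift it above $\tau$. The algorithm reads this change as evidence of a complex.

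## 4. FPC4LWF: a Consistent Order Independent Algorithm

Our algorithm, the *frozen PC-like algorithm*, fixes all conditioning sets for skeleton recovery in advance. It admits a set only if the product of its correlations with an endpoint is large enough. This rule admits few sets, and it rarely excludes a true boundary.

Complexes are recovered by examining short chordless paths. As in conservative PC (Ramsey et al., 2006), an orientation requires agreement among all the relevant conditioning sets.

> **Algorithm 1: FPC4LWF**
>
> **Input:** the sample, a degree bound $k$, a number $\eta\in(0,1/4]$ and an integer $r\ge1$. Put $\tau=\eta^{45}$.
>
> *Skeleton recovery*
>
> 1. For each $u$, let $\mathcal F(u)$ consist of the sets $S\subseteq V\setminus\{u\}$ with $|S|\le k$ and $\prod_{w\in S}|\hat\rho_{uw}|\ge\eta^4$.
> 2. Join $u$ and $v$ in $H$ if $|\hat\rho_{uv}|\ge\eta$ and $|\hat\rho_{uv|S}|>\tau$ for every $S\in\mathcal F(u)\cup\mathcal F(v)$ that avoids $u$ and $v$.
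>
> *Complex recovery*
>
> 3. Consider the chordless paths $(u,w_1,\dots,w_j,v)$ of $H$, with $1\le j\le r$, whose vertices have degree at most $k$. Call such a path *supported* if $|\hat\rho_{uv|S\cup\{w\}}|>\tau$ for each $w\in\{w_1,w_j\}$ and every $S$ contained in $ad_H(u)$ or in $ad_H(v)$.
> 4. For each supported path with no supported proper subpath, mark $u\to w_1$ and $v\to w_j$.
>
> **Output:** $H$, with an edge oriented if it is marked in exactly one direction.

No step refers to an ordering of the variables, so the output is order independent on every data set. The tests can be run in three parallel rounds. As with PC, the output on a finite sample need not itself be the pattern of a CG.

**Theorem 4.** *Suppose $\tau=\eta^{45}$ is admissible. For every model in $\mathcal M(k,M,D)$, the expected number of skeleton errors of FPC4LWF is at most $C\eta p$, and*
$$\mathbb E[\mathrm{SHD}]\le C_1^{\,r}\eta p+\frac{9k^2p}{r},$$
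*where $C_1=C_1(k,M,D)\ge2$. The last term can be omitted for DAGs.*

*In particular, let $\varepsilon$ be small, take the smallest $\eta$ for which $\tau$ is admissible, and set $r=\lfloor\log(1/\eta)/(2\log C_1)\rfloor$. Then*
$$\mathbb E[\mathrm{SHD}]\le\frac{Cp}{\log(1/\varepsilon)},$$
*and on $\mathcal E$ the algorithm performs at most $p^2+Cpn^{1/9}$ tests.*

The proof is in Appendix C. Its two main points are that a complex of length $j$ usually produces partial correlations of size at least $e^{-O(j)}$, and that only $O(p/r)$ complex arrows lie in no complex of length at most $r$.

## 5. Evaluation against the Minimax Rate

The logarithm in Theorem 4 cannot be avoided by any estimator.

**Theorem 5.** *Let $k\ge2$, $M\ge3$ and $D\ge8$. For all large $n$ and all $p\ge2\log_2n$, every estimator has $\mathbb E[\mathrm{SHD}]\ge cp/\log n$ on some model in $\mathcal M(k,M,D)$.*

Theorems 4 and 5 together determine the rate.

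**Corollary 6.** *Fix such $k,M,D$ and fix $a\in(0,1)$. As $n\to\infty$, uniformly over $2\log_2n\le p\le\exp(n^a)$,*
$$\inf_{\text{estimators}}\ \sup_{\mathcal M(k,M,D)}\mathbb E[\mathrm{SHD}]=\Theta\!\left(\frac{p}{\log n}\right).$$

Thus $\delta p$ errors in the skeleton, or in the pattern of a DAG, can be achieved with $\mathrm{poly}(1/\delta)\log p$ observations. The same accuracy for the pattern of a large LWF CG requires $e^{\Omega(1/\delta)}$ observations. We have not determined the best polynomial rate for the skeleton, or the smallest degree at which Theorem 1 holds.

## Appendix A. Two Lemmas on Random Weights

For the upper bounds, we condition on the diagonal of $K$ and rescale the variables so that $K_{vv}=1$. This preserves all partial correlations and changes $M$ and $D$ only by constants.

Up to sign, each weight is an entry of the inverse of a principal submatrix of $\Sigma$. Hence $|\theta|\le M$. Moreover, for any weights with $K$ positive definite,
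$$\det\Sigma_{SS}\ge1\qquad\text{for every }S. \tag{2}$$
To see this, order $S$ by chain component and write the determinant as a product of conditional variances. Each is at least $1/K_{vv}=1$, the variance of $X_v$ given all other variables in its own and earlier components.

The first lemma uses fractional moments, an idea from the theory of random operators (Aizenman and Molchanov, 1993).

**Lemma 7.** *Let $R$ be the vertex set of an edge between $u$ and $v$, or of a complex $u\to w_1-\cdots-w_j\leftarrow v$. Let $S\subseteq V\setminus\{u,v\}$ have at most $k+1$ elements. For a complex, assume that $S$ contains $w_1$ or $w_j$. Conditionally on the weights of the edges disjoint from $R$,*
$$\Pr(|\rho_{uv|S}|\le t)\le C^{|R|}t^{1/5}.$$

**Proof.** Consider the matrix
$$\Phi=\begin{pmatrix}0&L^\top\\L&-K\end{pmatrix}. \tag{3}$$
The upper left block of $\Phi^{-1}$ is $\Sigma$. Since $L$ is block triangular, $\det L=\det K$, and so $|\det\Phi|=(\det K)^2$. By Jacobi's identity,
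$$P=(\det K)^2\det\Sigma_{uS,vS}$$
is, up to sign, a minor of $\Phi$. Each weight enters $\Phi$ affinely and in at most four rows. Thus $P$ is a polynomial of degree at most four in each of the at most $k|R|$ free weights.

Let $K'$ be the restriction of $K$ to $V\setminus R$. It does not depend on the free weights. The inequalities of Fischer and Hadamard give $\det K\le\det K'$, so
$$|\rho_{uv|S}|\ge M^{-k-2}\,|P|/(\det K')^2. \tag{4}$$

Let $y$ assign weight $1/4$ to the given edge, or to the edges of the given complex, and zero to the other free edges. At $y$ the variables in $R$ are independent of the rest, and $\det K\ge2^{-|R|}\det K'$. We claim that at $y$,
$$|\det\Sigma_{uS,vS}|\ge4^{-|R|}.$$
For an edge, this follows from (2) and $\sigma_{uv}\ge1/4$.

For a complex, put $S_0=S\cap R$ and assume by symmetry that $w_1\in S_0$. Let $T=\{w_1,\dots,w_j\}$. Given $X_u,X_v$, which are independent, $X_{S_0}$ has law $N(aX_u+a'X_v,\Gamma)$. Here $\Gamma=(K_{TT}^{-1})_{S_0S_0}$ and $a=\Gamma e_{w_1}/4$. The $(u,v)$ entry of the precision matrix of $(X_u,X_v,X_{S_0})$ is therefore
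$$a^\top\Gamma^{-1}a'=\tfrac1{16}(K_{TT}^{-1})_{w_1w_j}\ge4^{-j-1}.$$
The cofactor formula and (2) prove the claim. Hence
$$|P(y)|\ge16^{-|R|}(\det K')^2. \tag{5}$$

Now let $f$ be a polynomial in one variable of degree at most four, let $|y_0|\le1$, and let $\theta$ be one weight. Factoring $f$ and applying Hölder's inequality gives
$$\mathbb E\left|\frac{f(y_0)}{f(\theta)}\right|^{1/5}\le\sup_{z\in\mathbb C}\mathbb E\left(1+\frac{M+1}{|\theta-z|}\right)^{4/5}\le C.$$
Applying this to one free weight at a time yields $\mathbb E|P|^{-1/5}\le C^{|R|}|P(y)|^{-1/5}$. The lemma follows from (4), (5) and Markov's inequality. ∎

**Lemma 8.** *For every $u$, we have $\mathbb E\prod_{w\in bd(u)}|\rho_{uw}|^{-3/4}\le C$. For every $w\in bd(u)$, we have $\Pr(|\rho_{uw}|\le t)\le Ct$.*

**Proof.** Put $S=bd(u)$ and let $T$ be the chain component of $u$. Fix all weights except the vector $\theta$ of weights between $u$ and $S$. It ranges over a convex open set on which $K$ is positive definite.

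The law of $X_T$ given $X_{pa(T)}$ is an exponential family with natural parameter $\theta$ and sufficient statistic $X_uX_S$. Let $\psi(\theta)$ be its log normalizer averaged over $X_{pa(T)}$, whose law does not depend on $\theta$. Then $\nabla\psi=(\sigma_{uw})_{w\in S}$, and
$$\nabla^2\psi=\mathbb E\operatorname{Cov}(X_uX_S\mid X_{pa(T)})\succeq\mathbb E\operatorname{Cov}(X_uX_S\mid X_{pa(T)},X_{T\setminus u})=\Sigma_{SS}.$$
Thus $\nabla\psi$ is injective, and by (2) its Jacobian determinant is at least one. The vector $(\sigma_{uw})_{w\in S}$ therefore has a density bounded by $D^{|S|}$. It lies in $[-M,M]^S$, and $|\rho_{uw}|\ge|\sigma_{uw}|/M$. Both bounds follow by integration. ∎

## Appendix B. Proofs of the Results in Section 3

### B.1 The Construction

Set
$$J=10^7,\quad m=J+1,\quad k=m+3,\quad\beta=(4k)^{-9},\quad\ell=\log_2(1/\beta).$$
Then $227<\ell<228$, so $J>168\ell^2$. Let $d$ be the least integer with $\beta^{7d}\le\tau$, and put $d'=\lfloor d/(24\ell)\rfloor$. By taking $c_*$ small, we may assume that $d$ and $d'$ are as large as needed.

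A *bundle of depth $h$* has $2^h$ inputs, $2^h$ outputs, and $m$ *strands* that share only these vertices. Each strand is built as follows.

- Take two complete binary trees of depth $h$ and identify their roots. Direct the *in-tree* toward the root and the *out-tree* away from it.
- Join each input to its own leaf of the in-tree by a directed path of $2h$ arrows, called a *leg*.
- Join each leaf of the out-tree to its own output by another such leg.

Every input reaches every output by $m$ internally disjoint directed paths of length $6h$, one in each strand. We call them *routes*. Distinct inputs are at distance more than $4h$ from each other, as are distinct outputs.

A *shield* on an arrow $x\to y$ is a new source $z$ with arrows $z\to x$ and $z\to y$. A *block* is built in three steps.

1. Take a *main bundle* of depth $d$.
2. In its first strand, put a shield on the second arrow of every input leg and on the last arrow of every output leg.
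3. For each output $u$, let $v\to u$ be the last arrow of its leg in the first strand. Call this arrow *fragile*. Add a new *tuning bundle* of depth $d'$ and identify one of its outputs with $v$. Let $I_u$ be the set of its inputs.

Take $K=I$ and draw the weights independently and uniformly from these intervals:

| Arrow | Interval |
|---|---|
| fragile arrow | $[\beta^2/2,\,5\beta^2]$ |
| arrow from a shield to the head of the shielded arrow | $[-2\beta,\,-\beta]$ |
| every other arrow | $[\beta,\,2\beta]$ |

The block is a DAG of maximum degree $k$. Its number of vertices is
$$b=O(d\,2^{d+d'})\le2^{9d/8}.$$
The whole graph consists of $\lfloor p/b\rfloor$ blocks and some isolated vertices. Since $\|B\|\le2k\beta$, the covariance matrix has eigenvalues in $[1/2,1.1]$. The same holds for the model on any induced subgraph.

### B.2 Partial Correlations in a Block

We use a walk expansion, as in Malioutov et al. (2006) and Uhler et al. (2013). Write $\Sigma^{-1}=I-A$, where $A=B+B^\top-B^\top B$. Then
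$$\sigma_{aa'|S}=\sum_{i\ge0}\big((A_{S^cS^c})^i\big)_{aa'}.$$
Each term corresponds to a walk from $a$ to $a'$, cut into single edges and steps $x\to y\leftarrow x'$, where $x=x'$ is allowed. The walk meets $S$ only at the middle vertices $y$ of such steps. We call these walks *$S$-open*.

There are at most $k^r$ walks of length $r$ from $a$. Each has at most $2^r$ cuttings and absolute weight at most $(2\beta)^r$. With $\lambda=4k\beta=\beta^{8/9}$, it follows that
$$\text{walks of length at least }r\text{ contribute at most }2\lambda^r\text{ in total absolute value.} \tag{6}$$
In particular, the endpoints of an arrow that is not fragile satisfy
$$|\rho_{aa'|S}|\ge(\beta-2\lambda^2)/2\ge\beta/4\qquad\text{for every }S. \tag{7}$$

Say that $S$ *blocks* a route if it contains an interior vertex of the route, with one exception: the tail of a shielded arrow of the route counts only if its shield is also in $S$.

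**Lemma 9.** *Let $a$ be an input and $a'$ an output of the same bundle. If $S$ does not block all routes from $a$ to $a'$, then $|\rho_{aa'|S}|\ge\tau^{0.88}$.*

**Proof.** Let $h$ be the depth of the bundle. Delete its other inputs and outputs. Every walk from $a$ to $a'$ through one of them has length at least $10h$. By (6), the deletion changes $\sigma_{aa'|S}$ by at most $2\lambda^{10h}$. We work in the remaining model, where the strands meet only at $a$ and $a'$.

Fix a route $a=x_0\to\cdots\to x_{6h}=a'$. Cutting its arrows, and the arrow $z\to x_{j+1}$ of each shield on an arrow $x_j\to x_{j+1}$, leaves each interior vertex $x_j$ in its own connected piece $Q_j$. All arrows leaving $Q_j$ enter $x_{j+1}$.

Let $Y_j$ be the contribution of these arrows to the structural equation of $x_{j+1}$, and let $Y_0$ be the contribution of $X_a$ to that of $x_1$. Let $g_j$ be the coefficient of $X_a$ in the regression of $Y_j$ on $X_a$ and the variables of $S$ in $Q_1,\dots,Q_j$. Thus $g_0\ge\beta$.

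Condition on $X_a$ and on the variables of $S$ in $Q_1,\dots,Q_{j-1}$. The piece $Q_j$ then obeys its own structural equations, except that the error at $x_j$ is replaced by its sum $\xi$ with $Y_{j-1}$. The variable $\xi$ is Gaussian and independent of the other errors in $Q_j$. It has variance $s\in[1,2]$, and its mean has coefficient $g_{j-1}$ on $X_a$.

Shifting that mean by $\mu$ multiplies the joint density by a constant times $e^{\mu\xi/s}$. Hence
$$g_j=g_{j-1}f_j,\qquad f_j=\operatorname{cov}(Y_j,\xi\mid X_{S\cap Q_j})/s.$$

Let $\theta>0$ be the weight of $x_j\to x_{j+1}$. Without a shield, $Y_j=\theta X_{x_j}$. With a shield $z$ whose two arrows have weights $\theta'$ and $-\theta''$, we have $Y_j=\theta X_{x_j}-\theta''X_z$, and $x_j$ has no child in $Q_j$. There are three cases.

- *The vertex $x_j$ is not in $S$.* A shield contributes nothing, because $X_z$ and $\xi$ remain independent. Write $\xi$ as $X_{x_j}$ minus the contributions of its parents in $Q_j$. This gives $\operatorname{cov}(X_{x_j},\xi\mid X_{S\cap Q_j})\ge1/2-4k\beta\ge1/4$, so $f_j\ge\theta/8$.
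- *The vertex $x_j$ is in $S$, and there is a shield $z\notin S$.* Then $f_j=\theta'\theta''/\operatorname{var}(X_{x_j}\mid X_{(S\cap Q_j)\setminus x_j})\ge\beta^2/2$.
- *Otherwise* $Y_j$ is determined by the conditioning variables, and $f_j=0$.

At most two arrows of a route are shielded, and a fragile arrow is one of them. Therefore $g_{6h-1}\ge0$ for every route, and $g_{6h-1}\ge c(\beta/8)^{6h}$ for an unblocked route.

The strands are independent given $X_a$, so their coefficients add at $a'$. Apply the first case once more, to the piece consisting of $a'$ and all vertices not yet considered. It shows that the coefficient of $X_a$ in $\mathbb E[X_{a'}\mid X_a,X_S]$ is at least one eighth of this sum.

Conditional variances lie in $[1/2,2]$. Returning to the full model, we obtain
$$|\rho_{aa'|S}|\ge c(\beta/8)^{6h}-4\lambda^{10h}\ge c\beta^{6.1d}\ge\tau^{0.88},$$
where the last step uses $\tau<\beta^{7d-7}$. ∎

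Let $u$ be an output of the main bundle, with fragile arrow $v\to u$. Call $u$ *broken* if both of the following hold:

**(a)** some $S\subseteq I_u$ with $|S|=J$ has $|\rho_{uv|S}|\le\tau/2$;

**(b)** every $S$ with $|S|\le2$ has $|\rho_{uv|S}|\ge\tau^{0.88}$.

**Lemma 10.** *Each output of the main bundle is broken with probability at least $2^{-d/2}/40$.*

**Proof.** Let $\omega$ be the fragile weight. For $t\in I_u$, put $q_t=\sigma_{tv}$. This is the sum of the products of the weights along the $m$ routes from $t$ to $v$. The inputs are independent sources, so for $S\subseteq I_u$,
$$s_S:=\operatorname{var}(X_v\mid X_S)=\sigma_{vv}-\sum_{t\in S}q_t^2\in[1,1.1].$$

The parents of $u$ other than $v$ are independent of $X_{I_u}$. Hence
$$\sigma_{uv|S}=\omega s_S-\kappa,$$
where $\kappa$ depends on neither $S$ nor $\omega$. The shield contributes a number in $[\beta^2,4\beta^2]$ to $\kappa$. The other strands contribute $O(\lambda^d)$, by (6) applied after deleting the sink $u$. So $\kappa\in[0.9\beta^2,4.1\beta^2]$.

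Let $Z$ count the $J$-subsets $S$ of $I_u$ with $|\omega-\kappa/s_S|\le\tau/8$. If $Z>0$, then (a) holds. Each of these intervals for $\omega$ lies inside its support. Given all other weights, each therefore has probability $\pi=\tau/(18\beta^2)$.

For $S\ne S'$, choose $t\in S\setminus S'$ and vary only the first weight on one route from $t$ to $v$. Then $q_t\ge\beta^{6d'}$ is affine in this weight with slope at least $\beta^{6d'-1}$, and no other $q_{t'}$ changes. Thus $s_S-s_{S'}$ has a density bounded by $\beta^{-12d'}$.

The intervals for $S$ and $S'$ can meet only if $|s_S-s_{S'}|\le\tau/\beta^2$. So both sets are counted with probability at most $36\pi^2\beta^{-12d'}$.

The number of subsets is $N=\binom{2^{d'}}J\ge c\,2^{Jd/(24\ell)}$, while $\pi\ge\tau\ge2^{-7\ell d}$. Since $J>168\ell^2$, we have $N\pi\ge1$ for large $d$. The second moment inequality gives
$$\Pr(Z>0)\ge\frac{(N\pi)^2}{N\pi+36N^2\pi^2\beta^{-12d'}}\ge\frac{\beta^{12d'}}{37}\ge\frac{2^{-d/2}}{37}.$$

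For (b), only vertices in the block matter. By Lemma 7, (b) fails with probability at most $Cb^2\tau^{0.88/5}=o(2^{-d})$. ∎

### B.3 The Run of the Algorithm

**Lemma 11.** *The weights of a block determine a list of at most $b^2$ tests, each with $|S|\le J$ and $|\rho|\le\tau/2$, with the following property. Suppose that*

**(A)** *all tests in the list accept, and*

**(R)** *every test that the algorithm performs on a pair in the block rejects if $|\rho|\ge\tau^{0.88}$.*

*Then every broken output remains adjacent to all $2^d$ inputs of the main bundle.*

**Proof.** The list consists of the tests specified in Steps 1–3, at most one for each pair of vertices. Let $u$ be broken and let $w$ be an input of the main bundle. Write the route in the first strand as
$$w=x_0\to x_1\to\cdots\to x_{6d-1}=v\to u.$$
By (7) and (R), arrows that are not fragile are never deleted. By (b), the edge between $v$ and $u$ is still present after level 2.

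*Step 1: after level 4, $u$ is adjacent to no $x_j$ with $1\le j\le6d-2$.*

For $x=x_{6d-2}$, take $S=\{v,z\}$, where $z$ is the shield of $v\to u$. An $S$-open walk from $x$ must first enter $u$ from another strand. It therefore passes through an input or another output of the main bundle, and has length at least $8d$.

For any other $x=x_j$, take $S=ad_G(x)$, which has at most four elements. An $S$-open walk can leave $x$ for good only by a step $x\to y\leftarrow x'$ with $x'\notin S\cup\{x\}$. This is possible only when $x$ and $x'$ are the two parents of an in-tree vertex $y$. Since $y\in S$, the walk must then reach an input before it can reach $u$. Its length is at least $2d+6d$.

In both cases, (6) gives $|\rho_{xu|S}|\le4\lambda^{8d}\le\tau/2$. At the end of level $|S|$, the set $S$ is adjacent to $u$ in the first case and to $x$ in the second. So (P2) applies.

*Step 2: after level 2, $w$ is adjacent to no $x_j$ with $2\le j\le6d-1$, nor to the shield of $x_1\to x_2$.*

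That shield is marginally independent of $w$. The vertex $v$ is separated from $w$ by $\{x_{6d-2}\}$. Every other such $x_j$ is separated from $w$ by its parents, of which there are at most two. Again (P2) applies.

*Step 3: after level $J$, $u$ is not adjacent to $v$.*

A set of at most $J<m$ vertices cannot block all the routes between an input and an output. By Lemma 9, every vertex of $I_u$ is therefore still adjacent to $v$ after level $J$. Apply (P2) to the set given by (a).

*Step 4: the edge between $w$ and $u$ is never deleted.*

At levels up to $J$, some route is unblocked, so the test rejects by Lemma 9. At later levels we use (P1). A set adjacent to $u$ contains no interior vertex of the first route, by Steps 1 and 3. A set adjacent to $w$ contains no interior vertex except possibly $x_1$, and it does not contain the shield of $x_1\to x_2$. In either case the first route is unblocked, and the test rejects. ∎

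**Proof of Theorem 1.** Work on $\mathcal E$. Admissibility gives (A) in every block. All edges between different connected components are deleted at level 0. Later tests in a block thus involve only its own vertices, and by (1) their error is at most $b\tau\le\tau^{0.99}$. This gives (R).

The numbers of broken outputs in different blocks are independent. Each is at most $2^d$, and by Lemma 10 each has mean at least $2^{d/2}/40$. By Chebyshev's inequality, their sum is at least half its mean, except with probability at most $8\cdot2^db/p$.

Since $\tau\ge n^{-1/2}$, we have $2^d\le2n^{1/3000}$. The exceptional probability, together with $\Pr(\mathcal E^c)$, is therefore at most $n^{-1/50}$. Outside these events, Lemma 11 shows that the number of false edges is at least
$$\frac{p}{2b}\cdot\frac{2^{d/2}}{80}\cdot2^d\ge p\,2^{d/4}\ge p\,\tau^{-1/(28\ell)}.\qquad∎$$

**Proof of Corollary 2.** Take $p=\lceil n^{1/20}\rceil$ with $n$ large, and put $\tau_0=\sqrt{\log p/n}$. We show that for every $\tau$, some model produces at least $cp$ expected skeleton errors.

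We use the standard moderate deviation estimate for a sample partial correlation of bounded order. If $\rho=o(1)$ and $t\asymp\sqrt{\log n/n}$, then
$$\Pr(|\hat\rho-\rho|>t)=\exp\{-(1+o(1))nt^2/2\}.$$

*Case 1: $\tau>c_*$.* Take disjoint arrows with weights uniform on $[c_*/8,c_*/4]$, enlarging $D$ if necessary. On $\mathcal E$, all of them are deleted at level 0.

*Case 2: $\tau\le c_*$ is admissible.* Apply Theorem 1.

*Case 3: $\tau\ge\tau_0$ is not admissible.* Use the construction of Section B.1. On $\mathcal E$, every test has error at most $C_0p\varepsilon=n^{-0.45+o(1)}$, whereas $\tau^{0.88}=n^{-0.44+o(1)}$. So (R) holds. Given the weights, (A) fails in a given block with probability at most $b^2p^{-1/8+o(1)}=o(1)$. By Lemmas 10 and 11, each block contributes at least $c\,2^{3d/2}\ge b$ false edges in expectation.

*Case 4: $\tau<\tau_0$.* Take the empty graph. On $\mathcal E$, the Schur complement formula gives $|\hat\rho_{uv|S}-\hat\rho_{uv}|\le Cp\varepsilon^2=o(\tau_0)$ for every $S$. Hence each pair with $|\hat\rho_{uv}|>1.1\tau_0$ stays adjacent. That event has probability $p^{-0.605+o(1)}$, so the expected number of false edges exceeds $p$. ∎

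### B.4 Proof of Theorem 3

Take an undirected path on $\lfloor p/6\rfloor$ vertices, called the spine. For each spine vertex $y$, add a complete bipartite graph with sides $\{w,w'\}$ and $\{u_1,u_2,u_3\}$, and join $y$ to $w$ and $w'$. Any remaining vertices are isolated.

Let $K$ have unit diagonal. Give each edge $y-w'$ nominal weight $-1/5$, and give every other edge nominal weight $1/5$. Allow each weight to vary by at most $\zeta$. For small $\zeta$, diagonal dominance gives the eigenvalue bounds. The constants below do not depend on $\zeta$.

Fix $y$ and $u=u_i$. Since $y$ is a cut vertex, the law of its five attached variables given $X_y$ depends only on their own edge weights. At the nominal weights, the coefficient of $X_y$ in $\mathbb E[X_u\mid X_y]$ vanishes by symmetry. Its coefficient in $\mathbb E[X_u\mid X_y,X_w]$ is nonzero, because all contributing walks start with $y-w'$ and have the same sign.

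For another spine vertex $v$, we have $\sigma_{yv|w}=(1-\rho_{yw}^2)\sigma_{yv}$. The regression coefficients are smooth in the weights, so throughout a small box,
$$|\rho_{uv}|\le C\zeta|\rho_{yv}|,\qquad|\rho_{uv|w}|\ge c_1|\rho_{yv}|.$$
The same holds with $w'$ in place of $w$.

Correlations multiply along the spine, and each consecutive correlation lies in $[c_2,1-c_2]$. For $p\ge C\log n$ and small admissible $\tau$, we can therefore choose $v$ with
$$2\tau/c_1\le|\rho_{yv}|\le2\tau/(c_1c_2).$$
If $\zeta$ is small enough, then $|\rho_{uv}|\le\tau/2$, while $|\rho_{uv|w}|$ and $|\rho_{uv|w'}|$ are at least $2\tau$. On $\mathcal E$, we get $S_{uv}=\emptyset$, and the pair $(u,v)$ orients $u-w$ and $u-w'$ if they are present and still undirected.

If the estimated skeleton on the five vertices is wrong, they contribute an error. Otherwise all six of their edges receive some orientation. Two of the six arrows then share a head. Their tails are nonadjacent, so they form a complex and are kept. The true pattern has no arrows. Hence each of the $\lfloor p/6\rfloor$ bipartite graphs contributes an error. ∎

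## Appendix C. Proofs of the Results in Sections 4 and 5

Call a complex arrow *$r$-long* if every complex containing it has length greater than $r$.

**Lemma 12.** *A CG of maximum degree $k$ has at most $9k^2p/r$ arrows that are $r$-long.*

**Proof.** The case $r=1$ is immediate, so let $r\ge2$ and put $h=\lfloor r/2\rfloor$. For each $r$-long arrow $\alpha=(u\to w_1)$, choose a complex containing it. Let $P_\alpha=\{w_1,\dots,w_h\}$ be its first $h$ interior vertices. It suffices to show that each vertex $x$ lies in at most $3k^2$ of these sets.

Suppose $x$ lies in one of them. Let $Q$ be a shortest undirected path from $x$ to a vertex $q$ that has a parent, say $y$. Then $Q$ has at most $h$ vertices, and only $q$ among them has parents.

Suppose $x\in P_\alpha$ and the tail $u$ of $\alpha$ lies outside $\{y\}\cup ad(y)\cup pa(q)$. Every edge between $u$ and the chain component of $x$ is an arrow out of $u$. Hence $w_1$ is the only vertex of $P_\alpha\cup Q$ adjacent to $u$.

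Take a shortest path inside $P_\alpha\cup Q$ from $w_1$ to a child of $y$. Together with $u$ and $y$, it forms a complex of length at most $2h\le r$ that contains $\alpha$. This is a contradiction. So there are at most $2k+1$ possible tails, and at most $k(2k+1)\le3k^2$ possible arrows. ∎

**Proof of Theorem 4.** The complement of $\mathcal E$ contributes at most $n^{-2}$ to the expected number of errors. All events below are intersected with $\mathcal E$.

*False edges.* If $\prod_{w\in bd(u)}|\rho_{uw}|\ge2^k\eta^4$, then each factor satisfies $|\hat\rho_{uw}|\ge|\rho_{uw}|/2$, and so $bd(u)\in\mathcal F(u)$. Lemma 8 and Markov's inequality give
$$\Pr\big(bd(u)\notin\mathcal F(u)\big)\le C\eta^3.$$
By (F), every false edge has an endpoint $u$ with $bd(u)\notin\mathcal F(u)$. Since $\sum_v\rho_{uv}^2\le M^4$, each vertex has at most $C\eta^{-2}$ neighbors in $H$. The expected number of false edges is therefore at most $C\eta p$.

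*Missing edges.* Fix a true edge between $u$ and $v$. By Lemma 8, $|\hat\rho_{uv}|<\eta$ has probability at most $C\eta$.

The families $\mathcal F(u)$ and $\mathcal F(v)$ depend on the weights at $u$ and $v$. To apply Lemma 7, we enclose them in a small family that does not. Condition on the weights of all edges disjoint from $\{u,v\}$, and let $\Phi_0$ be the matrix (3) with the remaining weights set to zero. Then
$$\Phi^{-1}e_u=\Phi_0^{-1}\big(e_u-(\Phi-\Phi_0)\Phi^{-1}e_u\big),$$
and likewise for $v$. The vector in parentheses is supported on the two copies of $ad(u)\cup ad(v)$. Hence $\Sigma e_u$ and $\Sigma e_v$ lie in a fixed subspace of $\mathbb R^V$ of dimension at most $4k$.

Let $a_w$ be the length of the projection of $e_w$ onto this subspace. Then
$$\sum_wa_w^2\le4k,\qquad|\rho_{uw}|,|\rho_{vw}|\le M^2a_w.$$
If $S\in\mathcal F(u)$, every $w\in S$ has $|\hat\rho_{uw}|\ge\eta^4$, and so $|\rho_{uw}|\ge|\hat\rho_{uw}|/2$. The same holds for $v$. Thus every $S\in\mathcal F(u)\cup\mathcal F(v)$ satisfies $\prod_{w\in S}a_w^2\ge c\eta^8$. On the other hand,
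$$\sum_{S\subseteq V}\ \prod_{w\in S}a_w^2=\prod_w(1+a_w^2)\le e^{4k}.$$
So both families lie in a fixed family of at most $C\eta^{-8}$ sets.

By Lemma 7, the probability that one of these sets deletes the edge is at most $C\eta^{-8}\tau^{1/5}=C\eta$. This proves the skeleton bound.

*Complexes.* Call a true complex $u\to w_1-\cdots-w_j\leftarrow v$ *weak* if $|\rho_{uv|S\cup\{w\}}|\le2\tau$ for some $w\in\{w_1,w_j\}$ and some $S$ contained in $ad_G(u)$ or in $ad_G(v)$. Call a vertex *bad* if its adjacency sets in $H$ and $G$ differ, or if it is an end of a weak complex of length at most $r$.

There are at most $C^rp$ complexes of length at most $r$. By the skeleton bound and Lemma 7, the expected number of bad vertices is at most $C^r\eta p$. After enlarging $C$, the same bound holds for the number of true edges within distance $r+1$ of a bad vertex in $G$.

Consider any other true edge. The paths through it examined in step 3 are exactly the chordless paths of $G$ through it with between $1$ and $r$ interior vertices. For these paths and their subpaths, two statements hold.

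- *A supported path has end arrows $u\to w_1$ and $w_j\leftarrow v$ in $G$.* Otherwise $w_1\in bd(u)$ or $w_j\in bd(v)$, and by (F) one of the tests in step 3 accepts.
- *A complex is supported,* because it is not weak.

A chordless path whose end arrows point inward contains a complex: take its first backward arrow and the last forward arrow before it. A proper subpath of a complex with at least three vertices has an undirected end edge. Hence the minimal supported paths are exactly the complexes.

The edge is therefore output correctly unless it is an $r$-long arrow. Lemma 12 completes the bound on the SHD. A DAG has no $r$-long arrows.

*Choice of parameters.* For the stated choice, $C_1^r\eta\le\sqrt\eta$ and $r\asymp\log(1/\varepsilon)$, which gives the rate. The counting argument above, with $|\rho_{uw}|$ in place of $a_w$, shows that $|\mathcal F(u)|\le C\eta^{-8}$ for every $u$. So step 2 uses at most $Cp\eta^{-10}$ tests beyond the marginal ones. Step 3 uses at most $C_1^rp$, provided $C_1$ was chosen large enough. Finally, $\eta^{45}\ge n^{-1/2}$ gives $\eta^{-10}\le n^{1/9}$. ∎

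**Proof of Theorem 5.** We use Assouad's method (see Tsybakov, 2009). Put $j=\lceil\log_2n\rceil$. Form $\lfloor p/(j+2)\rfloor$ disjoint paths $(u,w_1,\dots,w_j,v)$, and leave the other vertices isolated. Independently for each path, toss a fair coin to decide whether it is undirected or is the complex $u\to w_1-\cdots-w_j\leftarrow v$.

Draw all weights uniformly from $[1/8,1/4]$. Draw $K_{uu}$ and $K_{vv}$ uniformly from $[1,2]$, and set the other diagonal entries to one.

Fix one path, put $T=\{w_1,\dots,w_j\}$, and let $\theta,\theta'$ be its end weights. With the same parameters, the precision matrix of the complex differs from that of the undirected path only as follows.

- Its $(u,u)$ and $(v,v)$ entries are larger by $\theta^2(K_{TT}^{-1})_{w_1w_1}$ and $\theta'^2(K_{TT}^{-1})_{w_jw_j}$. Each increase is at most $1/8$.
- Its $(u,v)$ entry is $\theta\theta'(K_{TT}^{-1})_{w_1w_j}$. By the Neumann series, this is at most $\frac1{16}\sum_{i\ge j-1}2^{-i}\le1/n$.

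Diagonal dominance shows that every outcome of the coins gives a model in $\mathcal M(2,3,8)$.

Couple the two types using the same weights. The uniform diagonal entries can be coupled so that the two precision matrices have equal diagonals with probability at least $(7/8)^2>3/4$. On that event they differ only in the $(u,v)$ and $(v,u)$ entries. The Kullback–Leibler divergence between the two samples is then $O(n\cdot n^{-2})$.

By Pinsker's inequality, the laws of the data under the two types have total variation distance at most $1/4+O(n^{-1/2})\le1/2$. The data from the other paths are independent of this path and its coin. Every estimator therefore gives the wrong status to the pair $\{u,w_1\}$ with probability at least $1/4$.

Summing over the paths, the expected SHD averaged over the coins is at least $\lfloor p/(j+2)\rfloor/4$. Some outcome of the coins attains at least this value. ∎
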